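# Optimistic Rates from the Area of a Planar Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Koehler, Sutherland and Srebro (2021) proved an optimistic rate with leading constant one for linear regression with Gaussian data. Their proof and its later extensions rest on Gordon's Gaussian minimax theorem. We give a short, self-contained proof that uses no comparison inequality. The samples are revealed one at a time, and each lowers the mean square of a certain Gaussian maximum, taken over its upper tail, by at least one. This follows from the classical formula for the area of a planar convex set. We recover the full theorem, with a smaller failure probability and with no continuity assumption on the complexity functional.

## 1 Introduction

A linear predictor can fit noisy labels exactly and still have nearly optimal risk (Bartlett et al., 2020). To explain this by uniform convergence, one needs a bound that improves as the training error falls. Bounds of this kind are called optimistic rates (Panchenko, 2002; Srebro et al., 2010). Their constants matter: for an interpolator, the complexity term can be as large as the Bayes risk, so any extra factor destroys consistency (Zhou et al., 2020).

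Koehler et al. (2021) obtained the correct constant for interpolators with Gaussian data. Zhou et al. (2021, Theorem 1) extended it to all predictors, and deduced guarantees for ridge regression, the LASSO and ordinary least squares. Later work covers misspecified models and other losses (Zhou et al., 2022, 2023).

In all of these arguments, uniformity over predictors comes from the Gaussian minimax theorem (Gordon, 1985, 1988; Thrampoulidis et al., 2015). That theorem is derived from Gordon's comparison inequality for doubly indexed Gaussian arrays. The inequality is in turn proved by smoothing, interpolating between two covariances, and checking the signs of mixed derivatives (Ledoux and Talagrand, 1991, Chapter 3). Recent derivations of related lower bounds also start from it (Kur et al., 2026; Misiakiewicz and Wen, 2026).

The work closest to ours in spirit is conic integral geometry, in which a random linear constraint removes essentially one unit of statistical dimension from a *convex* cone (Amelunxen et al., 2014). Amelunxen and Lotz (2014) relate this theory to Gordon's inequality. It does not directly give the optimistic rate, because the relevant set of predictors need not be convex and their training errors need not vanish.

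In this paper, we prove a "one sample, one dimension" inequality that has neither restriction. Its proof takes place in the plane, and applying it $n$ times gives the theorem. Section 3 states the result and explains the idea. Appendix A proves the two classical facts we use, and Appendix B contains the argument.

## 2 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. A maximum over the empty set is $-\infty$. In the plane, $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$.

**Data model.** The rows of $X\in\mathbb R^{n\times d}$ are independent $N(0,\Sigma)$ vectors, and

$$
Y=Xw^*+\xi,\qquad \xi\sim N(0,\sigma^2I_n)\ \text{ independent of }X. \tag{1}
$$

We allow $\Sigma$ to be singular and $\sigma$ to be zero. The training and population losses are

$$
\hat L(w)=\frac1n\|Y-Xw\|^2,\qquad L(w)=\sigma^2+\|\Sigma^{1/2}(w-w^*)\|^2 .
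$$

## 3 Optimistic Rates, One Sample at a Time

### 3.1 Main Bound

**Theorem 1.** *In model (1), let $F:\mathbb R^d\to[0,\infty]$ be any function with*

$$
\Pr_{x\sim N(0,\Sigma)}\big(\langle w-w^*,x\rangle\le F(w)\text{ for all }w\in\mathbb R^d\big)\ge1-\delta'. \tag{2}
$$

*Let $\delta\in(0,1)$ and $n\ge196\log(12/\delta)$, and put $\beta_1=11\sqrt{\log(12/\delta)/n}$. Then the event*

$$
L(w)\le(1+\beta_1)\left(\sqrt{\hat L(w)}+\frac{F(w)}{\sqrt n}\right)^2\quad\text{for all }w\in\mathbb R^d \tag{3}
$$

*has probability at least $1-2(\delta+\delta')$. If $\delta'\le1/2$, it has probability at least $1-\delta$.*

Theorem 1 of Zhou et al. (2021) is the first assertion, for continuous $F$ and with $14$ in place of $11$. The second assertion implies the first, which is vacuous when $\delta'>1/2$.

The proof needs one definition.

**Definition 1.** A *configuration* is a finite set $A$ of pairs $(v,r)$, where $v\in\mathbb R^{d+1}$ is a unit vector and $r>0$. Its *maximum* at $h\in\mathbb R^{d+1}$ and its *slice* by $z\in\mathbb R^{d+1}$ are

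$$
M_A(h)=\max_{(v,r)\in A}\big(\langle h,v\rangle+r\big),
$$

$$
A|z=\Big\{\Big(v,\sqrt{r^2-\langle z,v\rangle^2}\Big):(v,r)\in A,\ |\langle z,v\rangle|<r\Big\}.
$$

Think of $v$ as a normalized predictor and $r^2$ as its budget of squared training error. A sample $z$ spends $\langle z,v\rangle^2$ of the budget, and a predictor is discarded once its budget is gone.

*Proof sketch of Theorem 1.* We set the budgets so that any predictor violating (3) survives all $n$ samples. To see the effect of one sample $G$, take an independent standard Gaussian vector $H$. For each $(v,r)\in A$, draw the disc of radius $r$ centered at $(\langle H,v\rangle,\langle G,v\rangle)$. Then $M_A(H)$ is how far these discs extend to the right, and $M_{A|G}(H)$ is how far they extend to the right *along the horizontal axis*.

The area of a convex set around the origin equals $\frac12\int\rho^2$ in terms of its radial function, and $\frac12\int(p^2-p'^2)$ in terms of its support function. Our picture is rotation invariant in law, and the derivative of its support function is a standard Gaussian. Adding a disc of radius $s$ at the origin and taking the expected area of the convex hull gives

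$$
\mathbb E\big(s\vee M_{A|G}(H)\big)^2\le\mathbb E\big(s\vee M_A(H)\big)^2-\Pr\big(M_A(H)>s\big).
$$

So each sample lowers the upper-tail average of $M^2$ by at least one. If some predictor survives with probability above $\delta$, that average must have started above $n$. Assumption (2) shows that it starts at $n$ or below. The complete proof is in Appendix B.

### 3.2 Special Case: A Fixed Class of Predictors

Given a nonempty bounded set $\mathcal K\subset\mathbb R^d$, let $\omega\ge0$ be a median of $\sup_{w\in\mathcal K}\langle w-w^*,x\rangle$. This is a median version of the Gaussian width. Take $F=\omega$ on $\mathcal K$ and $F=\infty$ elsewhere, so that (2) holds with $\delta'=1/2$. For $n,\delta,\beta_1$ as in Theorem 1, with probability at least $1-\delta$,

$$
L(w)\le(1+\beta_1)\Big(\sqrt{\hat L(w)}+\omega/\sqrt n\Big)^2\quad\text{for all }w\in\mathcal K.
$$

In particular, every interpolator in $\mathcal K$ has population loss at most $(1+\beta_1)\omega^2/n$. The confidence level enters only through $\beta_1$.

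## 4 Discussion

The earlier proof passes from Gordon's comparison inequality to the minimax theorem, writes the generalization gap as a max–min problem, truncates it, and analyzes an auxiliary problem with two concentration lemmas. Here, the comparison inequality and the minimax theorem are replaced by one area computation. There is no dual variable or auxiliary optimization, and concentration is used once, in a form proved in a few lines. The sharp constant also has a simple source: it is the variance of $p'$.

We have not reproved the Gaussian minimax theorem in general. In particular, the argument does not supply its reverse inequality for convex problems, which Zhou et al. (2021) use elsewhere to bound minimal norms and training errors. It would be interesting to know whether slicing also handles the models and losses of Zhou et al. (2022, 2023).

## References

- D. Amelunxen and M. Lotz (2014). Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.
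- D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3.
- P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *PNAS* 117.
- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.
- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317.
- F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- G. Kur, I. Rugina, C. C. J. Dominé and M. Mondelli (2026). Grokking through the lens of minimum-norm interpolation. arXiv:2609.38453.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
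- T. Misiakiewicz and G. G. Wen (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
- D. Panchenko (2002). Some extensions of an inequality of Vapnik and Chervonenkis. *Electronic Communications in Probability* 7.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, Lecture Notes in Mathematics 1206.
- R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.
- L. A. Santaló (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley.
- N. Srebro, K. Sridharan and A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- B. S. Tsirelson (1985). A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. *Theory of Probability and Its Applications* 30.
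- L. Zhou, D. J. Sutherland and N. Srebro (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.
- L. Zhou, F. Koehler, D. J. Sutherland and N. Srebro (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
- L. Zhou, F. Koehler, P. Sur, D. J. Sutherland and N. Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.
- L. Zhou, Z. Dai, F. Koehler and N. Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

## A Preliminaries

**Area from the support function.** The first fact is a classical formula, usually associated with Blaschke (see Santaló, 1976, Chapter 1).

**Lemma 1.** *Let $K\subset\mathbb R^2$ be the convex hull of finitely many closed discs of positive radius, one of them centered at the origin. Let $p(\theta)=\max_{y\in K}\langle y,e_\theta\rangle$. Then*

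$$
2\operatorname{area}(K)=\int_0^{2\pi}(p^2-p'^2)\,d\theta .
$$

*Proof.* If the discs have centers $a_i$ and radii $r_i$, then $p(\theta)=\max_i(\langle a_i,e_\theta\rangle+r_i)$, which is continuous and piecewise smooth. On a smooth piece, the boundary point with outer normal $e_\theta$ is $a_i+r_ie_\theta=pe_\theta+p'e_\theta^\perp$, and it moves at speed $r_i=p+p''$. A jump of $p'$ corresponds to a straight edge whose length is the jump. Arc length is therefore the measure $p\,d\theta+dp'$.

Each boundary element is the base of a triangle with apex $0$ and height $p$. Hence $2\operatorname{area}(K)=\oint p\,(p\,d\theta+dp')$. Integrating by parts around the circle gives the formula. ∎

**Rotating a Gaussian pair.** Let $H,G\sim N(0,I_{d+1})$ be independent, and set

$$
H_\theta=H\cos\theta+G\sin\theta,\qquad G_\theta=-H\sin\theta+G\cos\theta .
$$

For each $\theta$, the pair $(H_\theta,G_\theta)$ has the law of $(H,G)$.

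For a nonempty configuration $A$, the function $q(\theta)=M_A(H_\theta)$ is Lipschitz. At a fixed $\theta$, it is a maximum of finitely many unit-variance Gaussians, so its law has no atoms. Distinct pairs in $A$ tie with probability zero, so the maximizing pair $(v,r)$ is almost surely unique, and then $q'(\theta)=\langle G_\theta,v\rangle$. Since $v$ is a unit vector determined by $H_\theta$,

$$
q'(\theta)\sim N(0,1),\quad\text{independently of }H_\theta. \tag{4}
$$

The second fact is Gaussian concentration. It follows from (4) by the argument of Maurey and Pisier (Pisier, 1986).

**Lemma 2.** *If $A$ is a nonempty configuration and $\Pr(M_A(H)\le c)\ge1/4$, then*

$$
\mathbb E\,e^{(M_A(H)-c)_+^2/9}\le6 .
$$

*Proof.* The difference $M_A(G)-M_A(H)$ is the average of $\frac\pi2q'(\theta)$ over $[0,\pi/2]$. Restricting to the event $M_A(G)\le c$ gives the first inequality below. Jensen's inequality and (4) give the second, with $g\sim N(0,1)$:

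$$
\tfrac14\,\mathbb E\,e^{(M_A(H)-c)_+^2/9}
\le\mathbb E\,e^{(M_A(G)-M_A(H))^2/9}
\le\mathbb E\,e^{\pi^2g^2/36}
=\Big(1-\frac{\pi^2}{18}\Big)^{-1/2}.
$$

The last quantity is below $3/2$ because $\pi^2<10$. ∎

## B Proofs for Section 3

### B.1 The Effect of One Sample

The next lemma is the new step. Expected volumes of Gaussian projections are a classical tool (Tsirelson, 1985). The use of discs rather than points was suggested by the "junk features" of Zhou et al. (2020), which absorb training residuals into extra coordinates.

**Lemma 3.** *For every configuration $A$ and every $s>0$,*

$$
\mathbb E\big(s\vee M_{A|G}(H)\big)^2\le\mathbb E\big(s\vee M_A(H)\big)^2-\Pr\big(M_A(H)>s\big).
$$

*Proof.* If $A$ is empty, both sides equal $s^2$. Otherwise, for each $(v,r)\in A$ take the disc of radius $r$ with center

$$
a_v=\big(\langle H,v\rangle,\langle G,v\rangle\big)=\langle H_\theta,v\rangle e_\theta+\langle G_\theta,v\rangle e_\theta^\perp ,
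$$

where the second expression holds for every $\theta$. Let $K$ be the convex hull of these discs and the disc of radius $s$ about the origin. Its support function is $p(\theta)=s\vee M_A(H_\theta)$.

Put $\rho(\theta)=s\vee M_{A|G_\theta}(H_\theta)$. Whenever $|\langle G_\theta,v\rangle|<r$, the point

$$
\Big(\langle H_\theta,v\rangle+\sqrt{r^2-\langle G_\theta,v\rangle^2}\Big)e_\theta
$$

is at distance $r$ from $a_v$. Thus $\rho(\theta)e_\theta$ lies in one of the discs, and $K$ contains the segment from $0$ to this point. Polar coordinates and Lemma 1 give

$$
\int_0^{2\pi}\rho^2\,d\theta\le2\operatorname{area}(K)=\int_0^{2\pi}(p^2-p'^2)\,d\theta .
$$

Now take expectations. Fubini's theorem applies because $\rho$, $p$ and $|p'|$ are bounded by a constant plus $\|H\|+\|G\|$. The laws of $\rho(\theta)$ and $p(\theta)$ do not depend on $\theta$. For each $\theta$ we have $p'(\theta)=q'(\theta)\mathbf 1\{M_A(H_\theta)>s\}$ almost surely, so (4) gives $\mathbb E\,p'(\theta)^2=\Pr(M_A(H)>s)$. Dividing by $2\pi$ proves the lemma. ∎

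### B.2 Proof of Theorem 1

We may assume $\delta'\le1/2$. Let $\epsilon=\sqrt{\log(12/\delta)/n}\le1/14$ and $c=(1-3\epsilon)\sqrt n>0$. We show that, with probability at least $1-\delta$,

$$
c\sqrt{L(w)}\le\sqrt{n\hat L(w)}+F(w)\quad\text{for all }w. \tag{5}
$$

This implies (3), because $(1+11\epsilon)(1-3\epsilon)^2\ge1+5\epsilon-66\epsilon^2\ge1$.

**Step 1: from predictors to a configuration.** Treat the noise as an extra column. That is, realize the data as $X=\tilde Z\Sigma^{1/2}$ and $\xi=-\sigma\zeta$, where $Z=[\tilde Z\ \ \zeta]$ is an $n\times(d+1)$ standard Gaussian matrix. The vector $u_w=(\Sigma^{1/2}(w-w^*),\sigma)$ satisfies

$$
\|u_w\|^2=L(w),\qquad\|Zu_w\|^2=n\hat L(w).
$$

Only predictors with $F(w)<c\|u_w\|$ can violate (5). For each of these, set

$$
v_w=\frac{u_w}{\|u_w\|},\qquad r_w=c-\frac{F(w)}{\|u_w\|}\in(0,c].
$$

Then $w$ violates (5) exactly when $\|Zv_w\|<r_w$. This condition is open in $(v_w,r_w)$, so it can be tested on a fixed countable dense subset of these pairs. By continuity of probability along increasing unions, it suffices to prove

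$$
\Pr\big(\|Zv\|<r\text{ for some }(v,r)\in A\big)\le\delta \tag{6}
$$

for every nonempty finite set $A$ of the pairs $(v_w,r_w)$. Fix such an $A$.

Let $H=(\tilde H,h)\sim N(0,I_{d+1})$ be independent of $Z$. Then $\langle H,u_w\rangle=\langle w-w^*,\Sigma^{1/2}\tilde H\rangle+\sigma h$. This is at most $F(w)$ for all $w$ if $x=\Sigma^{1/2}\tilde H$ lies in the event in (2) and $h\le0$. These two events are independent, so

$$
\Pr\big(M_A(H)\le c\big)\ge\frac{1-\delta'}2\ge\frac14. \tag{7}
$$

**Step 2: each sample costs one unit.** Suppose that (6) fails, and put $\alpha=\delta/2$. With $Z_1,\dots,Z_n$ the rows of $Z$, define

$$
A_0=A,\qquad A_{k+1}=A_k|Z_{k+1},\qquad M_k=M_{A_k}(H).
$$

A pair $(v,r)\in A$ with $\|Zv\|<r$ survives all $n$ slices, which forces $M_k\ge\langle H,v\rangle$ for every $k$. Conditioning on $Z$ therefore shows that $\Pr(M_k>0)>\alpha$ for $0\le k\le n$.

Given $Z$, the variable $M_k$ has no atoms in $\mathbb R$, so the same holds unconditionally. We can thus choose numbers $s_k>0$ with $\Pr(M_k>s_k)=\alpha$. Define

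$$
\mu_k=\mathbb E\big[M_k^2\mid M_k>s_k\big],
$$

which is positive, and finite because $M_k\le c+\|H\|$. For $k<n$,

$$
\begin{aligned}
\alpha(\mu_{k+1}-s_k^2)
&=\mathbb E\big[(M_{k+1}^2-s_k^2)\,;\,M_{k+1}>s_{k+1}\big]\\
&\le\mathbb E(s_k\vee M_{k+1})^2-s_k^2\\
&\le\mathbb E(s_k\vee M_k)^2-s_k^2-\alpha\\
&=\alpha(\mu_k-s_k^2-1).
\end{aligned}
$$

The first inequality is the usual bound on a tail average (Rockafellar and Uryasev, 2000). It holds because $(s_k\vee M_{k+1})^2-s_k^2$ is always nonnegative, and is at least $M_{k+1}^2-s_k^2$ when $M_{k+1}>0$. The second is Lemma 3 with $G=Z_{k+1}$, applied to $A_k$ conditionally on $Z_1,\dots,Z_k$ and then averaged.

Hence $\mu_{k+1}\le\mu_k-1$, and so $\mu_0\ge n+\mu_n>n$.

**Step 3: there are at most $n$ units to spend.** Let $U=(M_0-c)_+$. By Jensen's inequality, (7) and Lemma 2,

$$
\exp\Big(\tfrac19\,\mathbb E[U^2\mid M_0>s_0]\Big)\le\frac{\mathbb E\,e^{U^2/9}}{\alpha}\le\frac{12}{\delta}.
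$$

On the event $M_0>s_0$ we have $0<M_0\le c+U$. The triangle inequality in $L^2$ now gives

$$
\sqrt{\mu_0}\le c+3\sqrt{\log(12/\delta)}=\sqrt n ,
$$

which contradicts Step 2. This proves (6), and with it Theorem 1. ∎
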